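# A Tangent-Line Proof for Stochastic Shortest Path with Sparse Adversarial Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the adversarial Stochastic Shortest Path (SSP) problem with known transitions, full-information feedback and $M$-sparse costs. Johnson, Rumi, Pike-Burke and Rebeschini proved that Online Mirror Descent (OMD) with an $\ell_r$-norm regularizer has regret $\mathcal O(\sqrt{DKT\log(MT)})$, independently of the number of states and actions. We give a simpler, self-contained proof for the same algorithm with the same parameters. It combines first-order optimality with one scalar inequality, obtained by drawing a tangent to a convex function. The original argument needs the number of episodes $K$ to be large. Ours gives the explicit bound $4\sqrt{eDKT\log(MT)}$ for every $K\ge1$.

## 1 Introduction

In the adversarial SSP problem, a learner travels to a goal state in each of $K$ episodes while the costs change arbitrarily from one episode to the next. Suppose the problem has $S$ states, $A$ actions and diameter $D$, and that $T$ bounds the expected hitting time of the best policy. OMD with the negative entropy then has regret $\mathcal O(\sqrt{DKT\log(SAT)})$ [3]. The main theorem of Johnson et al. [8, Theorem 4.1] replaces $SA$ by the number $M$ of non-zero costs per episode, using a new regularizer.

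Their proof, the only one we know of, has four parts:

1. It imports a general local-norm bound for OMD [2, Theorem 6], which rests on Fenchel duality and a second-order expansion.
2. It checks the hypothesis of that bound, a comparison of Hessians along a segment in the dual space.
3. It estimates the local norms by Jensen's inequality, with the normalized costs as weights.
4. It solves an inequality in which the learner's cost appears on both sides. This requires a small step-size, and hence a large $K$.

This suggests the following question:

*Can the sparse regret bound be obtained directly from the OMD update?*

We show that it can. **One tangent-line inequality replaces the first three parts, and the fourth is no longer needed.**

### 1.1 Contributions

- We prove the main theorem of [8] without appealing to any general regret bound (Theorem 3.1). The proof uses no conjugate functions, Hessian matrices, local norms or Jensen step.
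- The proof has an explicit constant and covers all $K\ge 1$. It also applies unchanged when the iterates have zero coordinates, where the regularizer has no Hessian.
- With a different tuning, the same lines improve $\log(MT)$ to $\log(e+MT/D)$ (Remark 3.4).

**Technical contributions:** The Bregman divergence of the regularizer is convex in its *second* argument. A suitable tangent in that argument bounds the learner's cost by a multiple of the optimal value of the OMD step, for any step-size (Lemma 3.2). These optimal values telescope.

### 1.2 Related works

**Adversarial SSP** was introduced by Rosenberg and Mansour [12], who ran OMD over occupancy measures. Chen, Luo and Wei [3] obtained the minimax rate up to logarithmic factors, and our use of the fast policy to control the comparator's cost goes back to them. The algorithm, its tuning and the regret rate studied here are due to [8]. We also keep their estimate of the regularizer's range.

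**Sparse online learning** was studied for experts by Kwon and Perchet [10], who tuned the exponent of a squared norm to the sparsity level. Gupta, Moondra and Singh [7] recently studied block-norm mirror maps for sparse losses.

**Multiplicative loss bounds** valid for every step-size are classical for entropic updates, both on the simplex [11, 6] and on polytopes [9]. They are the model for inequality (6) below. The telescoping step is the standard one, based on the three-point identity of Chen and Teboulle [4]. The convexity we exploit is also known: our scalar divergence is a multiple of a $\beta$-divergence with $\beta\in(1,2)$ [5], and [1] studies separate convexity of Bregman divergences in general. Our contribution is the way these ingredients are applied to the regularizer of [8].

## 2 Preliminaries

### 2.1 Problem setting

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, and let $\Gamma=\mathcal S\times\mathcal A$. The transition function $P$ is known. Each episode starts at $s_0\in\mathcal S$ and ends on reaching the goal $g\notin\mathcal S$. An oblivious adversary fixes costs $c_1,\dots,c_K\in[0,1]^\Gamma$, and $c_k$ is revealed after episode $k$. Each $c_k$ has at most $M\ge1$ non-zero entries. We only use the consequence $\|c_k\|_1\le M$.

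- A stationary policy is **proper** if it reaches $g$ almost surely from every state. We assume that one exists.
- The **occupancy measure** $q_\pi(s,a)$ of a proper policy $\pi$ is its expected number of visits to $(s,a)$ in an episode. Thus $\|q_\pi\|_1$ is its expected hitting time from $s_0$, and $\langle q_\pi,c_k\rangle$ is its expected cost in episode $k$.
- The **fast policy** $\pi_f$ minimizes the worst-state expected hitting time. The minimum is the **diameter** $D\ge1$, so $\|q_{\pi_f}\|_1\le D$.
- The **regret** $R_K$ is the learner's total cost minus $\sum_k\langle q_\star,c_k\rangle$, where $q_\star$ is the occupancy measure of the best proper policy in hindsight.

### 2.2 Online mirror descent over occupancy measures

The occupancy measures of mass at most $T$ lie in the compact convex set

$$
\Delta(T)=\Big\{q\in\mathbb R_{\ge0}^\Gamma:\ \|q\|_1\le T,\ \ \sum_a q(s,a)=\mathbb I\{s=s_0\}+\sum_{s',a'}P(s|s',a')\,q(s',a')\ \ \forall s\in\mathcal S\Big\}.
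$$

For $p>1$, the regularizer of [8] is the strictly convex, continuously differentiable function

$$
\psi_p(q)=p\Big(-1+\sum_{s,a}|q(s,a)|^{1+1/p}\Big).
$$

Its Bregman divergence is $B(q',q)=\psi_p(q')-\psi_p(q)-\langle\nabla\psi_p(q),q'-q\rangle$. On non-negative vectors it equals $\sum_{s,a}d\big(q'(s,a),q(s,a)\big)$, where

$$
d(y,x)=p\,y^{1+1/p}+x^{1+1/p}-(p+1)\,y\,x^{1/p}\ \ge\ 0. \tag{1}
$$

OMD with step-size $\eta>0$ computes

$$
q_1=\arg\min_{q\in\Delta(T)}\psi_p(q),\qquad q_{k+1}=\arg\min_{q\in\Delta(T)}\big\{\eta\langle q,c_k\rangle+B(q,q_k)\big\}, \tag{2}
$$

and in episode $k$ plays the policy $\pi_k(a|s)\propto q_k(s,a)$. The expected cost of this policy is at most $\langle q_k,c_k\rangle$, a standard fact that we verify in Appendix A. Therefore

$$
\mathbb E[R_K]\le L-\sum_{k=1}^K\langle q_\star,c_k\rangle,\qquad\text{where } L=\sum_{k=1}^K\langle q_k,c_k\rangle. \tag{3}
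$$

## 3 The benefits of sparsity from a tangent line

The following is [8, Theorem 4.1], with an explicit constant.

**Theorem 3.1.** *Let $T>e$ satisfy $q_\star\in\Delta(T)$. Run OMD (2) with $p=\log(MT)$ and $\eta=\sqrt{\frac{pT^{1+1/p}}{KDM^{1/p}}}$. Then, for every $K\ge1$,*

$$
\mathbb E[R_K]\le4\sqrt{e\,DKT\log(MT)}.
$$

**Proof intuition:** The learner pays for $q_k$, whereas the update controls the cost of $q_{k+1}$ plus the movement $B(q_{k+1},q_k)/\eta$. We compare these two quantities one coordinate at a time. We can afford an additive error proportional to $1/M$ in each coordinate, because the costs sum to at most $M$.

**Lemma 3.2.** *Let $p>1$ and $\eta,m>0$, and put $\theta=\eta m^{1/p}$. For all $x,y\ge0$,*

$$
x\le(1+\theta)\Big(y+\frac{d(y,x)}{\eta}\Big)+\frac{\theta}{m}.
$$

*Proof.* By (1), $d(y,\cdot)$ is convex on $[0,\infty)$, since $x^{1+1/p}$ and $-x^{1/p}$ are. Take its tangent at $z=(1+\theta)y+\theta/m>0$, a point chosen so that $z-y=\frac{\theta}{1+\theta}(z+1/m)$. The slope is

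$$
\sigma=\Big(1+\frac1p\Big)\frac{z-y}{z^{1-1/p}}\ \ge\ \frac{z-y}{(z+1/m)^{1-1/p}}=\frac{\theta}{1+\theta}\Big(z+\frac1m\Big)^{1/p}\ \ge\ \frac{\eta}{1+\theta}.
$$

Convexity gives $d(y,x)\ge d(y,z)+\sigma(x-z)\ge\sigma(x-z)$. Hence $x\le z+d(y,x)/\sigma\le z+(1+\theta)\,d(y,x)/\eta$, which is the claim. ∎

*Proof of Theorem 3.1.* Let $\theta=\eta M^{1/p}$. Apply the lemma with $m=M$, $x=q_k(s,a)$ and $y=q_{k+1}(s,a)$, multiply by $c_k(s,a)\in[0,1]$, and sum over $(s,a)$. Since $d\ge0$ and $\|c_k\|_1\le M$,

$$
\langle q_k,c_k\rangle\le(1+\theta)\Big(\langle q_{k+1},c_k\rangle+\frac{B(q_{k+1},q_k)}{\eta}\Big)+\theta. \tag{4}
$$

**Telescoping.** For any $u\in\Delta(T)$, first-order optimality of $q_{k+1}$ and the definition of $B$ give

$$
\begin{aligned}
\eta\langle q_{k+1}-u,c_k\rangle&\le\langle\nabla\psi_p(q_{k+1})-\nabla\psi_p(q_k),\,u-q_{k+1}\rangle\\
&=B(u,q_k)-B(u,q_{k+1})-B(q_{k+1},q_k).
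\end{aligned} \tag{5}
$$

Likewise, optimality of $q_1$ gives $B(u,q_1)\le\psi_p(u)-\psi_p(q_1)\le p\|u\|_1^{1+1/p}$. Substituting (5) into (4) and summing over $k$, we obtain

$$
L\le(1+\theta)\min_{u\in\Delta(T)}C(u)+\theta K,\qquad\text{where } C(u)=\sum_{k=1}^K\langle u,c_k\rangle+\frac{p\|u\|_1^{1+1/p}}{\eta}. \tag{6}
$$

**Tuning.** Let $v$ be whichever of $q_{\pi_f}$ and $q_\star$ has smaller mass. Then $v\in\Delta(T)$ and $\|v\|_1\le\min\{D,T\}$, so $C(v)\le DK+pDT^{1/p}/\eta$. By (6), $L\le C(q_\star)+\theta C(v)+\theta K$. Using (3) and $D\ge1$,

$$
\mathbb E[R_K]\le\frac{pT^{1+1/p}}{\eta}+2\theta DK+pD(MT)^{1/p}=3G+epD,\qquad\text{where } G=\sqrt{epDKT}. \tag{7}
$$

The equality holds because our parameters give $(MT)^{1/p}=e$ and $pT^{1+1/p}/\eta=\theta DK=G$. We also have $\mathbb E[R_K]\le L\le KT$. As $G$ is the geometric mean of $epD$ and $KT$, one of these two numbers is at most $G$. In either case $\mathbb E[R_K]\le4G$. ∎

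**Remark 3.3.** The proof in [8] divides by $1-\theta/2$ and needs this factor to be at least $1/2$. This amounts to $K\ge e(T/D)\log(MT)$, whereas the trivial bound $KT$ suffices only for $K\lesssim(D/T)\log(MT)$. Inequality (6) holds for every $\theta$, so the range in between needs no separate analysis.

**Remark 3.4.** Take instead $m=M/D$, $p=\log(e+mT)$, $\eta=\sqrt{pT^{1+1/p}/(KDm^{1/p})}$ and $\theta=\eta m^{1/p}$. The last term of (4) becomes $\theta D$, which the term $2\theta DK$ in (7) already covers. Now $(mT)^{1/p}\le e$ and $pT^{1+1/p}/\eta=\theta DK\le\sqrt{epDKT}$, so the same proof yields

$$
\mathbb E[R_K]\le4\sqrt{e\,DKT\log(e+MT/D)}.
$$

## 4 Conclusion, limitations and future work

We derived the sparse SSP regret bound of [8], for every number of episodes, from one tangent line and the optimality condition of OMD. Like the original theorem, ours assumes that $M$ and $T$ are known. We have not revisited the parameter-free extension or the lower bounds of [8]. Lemma 3.2 does not involve the SSP structure, and (6) holds on any compact convex subset of the non-negative orthant. It would be interesting to know whether a similar inequality can exploit sparsity under bandit feedback.

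## A Playing a point of $\Delta(T)$

We verify the standard reduction behind (3). Let $q\in\Delta(T)$ and $\mu(s)=\sum_aq(s,a)$. Let $\pi$ be any policy with $q(s,a)=\mu(s)\pi(a|s)$, and let $P_\pi$ be its substochastic transition matrix on $\mathcal S$. In row-vector form, the flow constraints read $\mu=\delta_{s_0}+\mu P_\pi$. Iterating gives $\mu\ge\sum_{t=0}^{n}\delta_{s_0}P_\pi^t$ for every $n$. Letting $n\to\infty$ shows that $\pi$ visits $(s,a)$ at most $\mu(s)\pi(a|s)=q(s,a)$ times in expectation. Hence the episode ends almost surely, and its expected cost under any $c\ge0$ is at most $\langle q,c\rangle$. ∎
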